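\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\pto}{\overset{p}\rightarrow}
\newcommand{\dto}{\overset{d}\rightarrow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Maximum likelihood for the endogenous probit model\\ with many weak Gaussian instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the normal linear model, limited information maximum likelihood is consistent whenever the concentration parameter $\mu^2$ dominates $\sqrt K$, even if the number of instruments $K$ is proportional to the sample size $n$. This paper determines what happens when the outcome is binary. We study the joint maximum likelihood estimator of a correctly specified probit model with one endogenous regressor, $K\to\infty$ Gaussian instruments and $\mu^2=O(n)$, excluding two explicit degenerate parameter configurations. If $K/n\to0$ and the true error correlation is not zero, the estimator is consistent if and only if $\mu^2$ dominates $\sqrt K+K^2/n$. In that range we obtain the limiting distribution of the slope. Its bias is $O(K^2/(n\mu^2))$, so strong instruments permit $K=o(n^{3/4})$ without regularization or bias correction. If instead $K^2/n$ dominates both $\mu^2$ and $\sqrt K$, still with $K/n\to0$, the estimated error correlation tends to one in absolute value, whatever its true value. Finally, for every limit of $K/n$ in $(0,1)$, the likelihood ratio test rejects a true exogeneity hypothesis with probability tending to one when $\mu^2/n$ is small enough.
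\end{abstract}

\section{Introduction}\label{sec:intro}

An applied researcher who has many instruments in a homoskedastic linear model is usually advised to replace two-stage least squares by limited information maximum likelihood (LIML). LIML tolerates a number of instruments $K$ proportional to the sample size $n$ \citep{Bekker}. It is consistent as soon as the concentration parameter $\mu^2$ dominates $\sqrt K$ \citep{CS}, and no procedure can do without that condition \citep{MS}. When the outcome is binary, the same researcher chooses between the two-step estimator of \cite{RV} and the joint maximum likelihood estimator (MLE) of the endogenous probit model. \cite{Seong} documents that many instruments pull the two-step estimator toward the naive probit estimator, and regularizes its first stage. That article mentions the MLE but leaves it aside. To our knowledge, it has not been determined whether the linear advice carries over.

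This paper answers the question for the probit model with one endogenous regressor, normal errors and Gaussian instruments. The first-stage coefficients and the nonsingular covariance of the instruments are arbitrary, subject to $\mu^2=O(n)$. Outside two degenerate parameter configurations, described in Section~\ref{sec:model}, the answer has four parts. The first three assume $K\to\infty$ and $K/n\to0$.
\begin{enumerate}[(i)]
\item The MLE is consistent if $\mu^2/(\sqrt K+K^2/n)\to\infty$. When the regressor is truly endogenous, this condition is also necessary. The linear threshold therefore survives up to $K\asymp n^{2/3}$ and no further.
\item Under this condition the slope estimator is asymptotically normal around a bias of order at most $K^2/(n\mu^2)$, up to a remainder of smaller order. The usual biases of order $K/\mu^2$ and $K/n$ are absent. With strong instruments and $K=o(n^{3/4})$, the MLE behaves as if the optimal instrument were known.
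\item If $K/n^{2/3}\to\infty$ and $\mu^2$ is of order $K^2/n$, the MLE exaggerates any endogeneity that is present. Under exogeneity there is a discontinuous transition: as $\mu^2$ falls through an explicit value, the limit of the absolute estimated error correlation jumps from zero to one. If $\mu^2=o(K^2/n)$, that limit is one whatever the truth.
\item If $K/n$ converges to any number in $(0,1)$ and $\mu^2/n$ is small enough, the likelihood ratio statistic for a true exogeneity hypothesis grows at least linearly in $n$.
\end{enumerate}

One expansion explains (i)--(iii). To first order, overfitting the instruments has the same effect as removing some Gaussian noise from the first-stage error. The model is closed under that operation, and the structural coefficients are unaffected by it. To second order, the gain from overfitting depends on how much the curvature of the log-likelihood varies across observations. The curvature is constant in a linear equation and random in a probit equation. The likelihood therefore gains more by spending the irrelevant instruments on the outcome equation, and this amounts to declaring the regressor highly endogenous. Part (iv) lies beyond the reach of the expansion and is proved by an entropy inequality.

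The closest earlier work concerns other estimators or a fixed number of instruments. The normality results of \cite{Seong} allow non-Gaussian and function-valued instruments, but require a bounded $\E\|Z_i\|^2$, a source condition and $\mu^2/\sqrt n\to\infty$; neither setting contains the other. \cite{AC}, \cite{DW} and \cite{Frazier} study weak identification in the probit model with $K$ fixed. \cite{NW} allow many weak moments for a parameter of fixed dimension, whereas here all $K$ first-stage coefficients enter the probit index. For nonlinear two-step estimators, \cite{CJM} find a first-order bias at $K\asymp\sqrt n$; see also \cite{HH}. \cite{BJW} reduce such biases by constructing higher-order orthogonal moments. \cite{Moreira} and \cite{Kolesar} trace the robustness of linear LIML to its coincidence with an invariant likelihood estimator.

Our second-order term is a Bartlett-type term in the sense of \cite{Lawley}. Terms of this kind, and the exponent $2/3$, appear in work on the validity of Wilks' theorem \citep{Portnoy,He}, and \cite{SCC} show that the theorem fails in binary regression with proportionally many regressors. What matters here is that the term varies along a weakly identified direction, where it can outweigh the information in the instruments. Our proofs borrow the heterogeneity interpretation of the information equality from \cite{Chesher}, Gaussian conditioning as in \cite{Bolthausen}, the monotone transport argument of \cite{Talagrand}, and a theorem of \cite{ALMT}.

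Section~\ref{sec:model} sets up the model, Section~\ref{sec:est} states the results, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\section{The Model}\label{sec:model}

We observe independent copies of $(y_i,Y_i,W_i,Z_i)$, $i=1,\dots,n$, generated by
\begin{equation}\label{eq:model}
y_i=1\{\beta_0Y_i+W_i'\gamma_0\ge u_i\},\qquad Y_i=W_i'\zeta_0+Z_i'\Pi_0+V_i .
\end{equation}
The regressor $Y_i$ is scalar, $W_i\in\mathbb R^{d_w}$ collects the included exogenous variables and may contain a constant, and $Z_i\in\mathbb R^K$ collects the instruments.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $W_i$, $Z_i$ and $(u_i,V_i)$ are mutually independent.
\item $(u_i,V_i)$ is normal with mean zero, variances $1$ and $\sigma_0^2>0$, and correlation $\rho_0\in(-1,1)$.
\item $W_i$ has finite moments of all orders, and $\E[W_iW_i']$ is nonsingular.
\item $Z_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular.
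\item Only $K$, $\Sigma$ and $\Pi_0$ depend on $n$. As $n\to\infty$, $K\to\infty$ and $\mu^2=n\Pi_0'\Sigma\Pi_0/\sigma_0^2=O(n)$.
\end{enumerate}
\end{assumption}

The matrix $\Sigma$ is unknown, and no sparsity or decay is imposed on $\Pi_0$. Gaussian instruments are used in the main simulation design of \cite{Seong}. They are a real restriction, and we make no claim about other designs. The normalization $\Var(u_i)=1$ makes $\Phi(\beta_0Y+W'\gamma_0)$ the average structural function. The parameter of interest is $\theta_0=(\beta_0,\gamma_0',\rho_0)'$.

A few constants recur below. Let $\Lambda=\log\Phi$ and $s_i=2y_i-1$. When $\Pi_0=0$, the conditional probability of $y_i=1$ given $(Y_i,W_i)$ is $\Phi(\mathcal T_i)$, where
\[
\mathcal T_i=\frac{W_i'(\beta_0\zeta_0+\gamma_0)+(\beta_0-\rho_0/\sigma_0)V_i}{\sqrt{1-\rho_0^2}} .
\]
The curvature of the probit log-likelihood is then $w_i=-\Lambda''(s_i\mathcal T_i)\in(0,1)$. Computing the moments of $w_i$ under $\Pi_0=0$, we set
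\begin{equation}\label{eq:const}
m=\E[w_i],\quad v=\frac{\Var(w_i)}{m^2},\quad \varphi_0=\arctan\frac{\sqrt m\,\rho_0}{\sqrt{1-\rho_0^2}},\quad
\lambda=\frac{\mu^2}{\cos^2\varphi_0},\quad a_0=\sqrt{\frac\lambda n}.
\end{equation}
Thus $\lambda$ is a fixed multiple of $\mu^2$. The function $\Lambda''$ is strictly monotone \citep{Sampford}, so $v>0$ unless $\mathcal T_i$ vanishes identically. This is the first degenerate configuration. The second is $\beta_0\rho_0\sigma_0=1$, where the slope is locally insensitive to the weakly identified direction. Each result below says which of the two it excludes.

\section{Estimator and Asymptotic Properties}\label{sec:est}

\subsection{Estimator}

Up to a constant, the log-likelihood is
\begin{equation}\label{eq:lik}
\sum_{i=1}^n\Big\{-\log\sigma-\frac{(Y_i-W_i'\zeta-Z_i'\Pi)^2}{2\sigma^2}+\Lambda\big(s_i[\delta Y_i+W_i'\vartheta+Z_i'\Pi^*]\big)\Big\},
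\end{equation}
where
\[
\delta=\frac{\beta-\rho/\sigma}{\sqrt{1-\rho^2}},\qquad
\vartheta=\frac{\gamma+\rho\zeta/\sigma}{\sqrt{1-\rho^2}},\qquad
\Pi^*=\frac{\rho\,\Pi}{\sigma\sqrt{1-\rho^2}} .
\]
The MLE is any maximizer of \eqref{eq:lik} subject only to $\Pi$ and $\Pi^*$ being collinear. This adds to the model the points with $\Pi=0\ne\Pi^*$, which are limits as $|\rho|\to1$; at such a point we put $\widehat\rho=1$. In all cases
\[
\widehat\beta=\widehat\delta(1-\widehat\rho^{\,2})^{1/2}+\widehat\rho/\widehat\sigma,\qquad
\widehat\gamma=\widehat\vartheta(1-\widehat\rho^{\,2})^{1/2}-\widehat\rho\,\widehat\zeta/\widehat\sigma .
\]
No compactness is imposed. When $K/n\to0$, a maximizer exists with probability tending to one (Lemma~\ref{lem:loc}). We write $LR$ for the likelihood ratio statistic for exogeneity, that is, twice the difference between the supremum of \eqref{eq:lik} and its supremum under $\rho=0$.

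\subsection{Asymptotic properties when $K/n\to0$}

\begin{theorem}\label{thm:cons}
Suppose that Assumption~\ref{ass} holds and $K/n\to0$. If
\begin{equation}\label{eq:thr}
\frac{\mu^2}{\sqrt K+K^2/n}\to\infty,
\end{equation}
then $\widehat\theta\pto\theta_0$. Conversely, if $\rho_0\neq0$, $v>0$ and $\widehat\rho\pto\rho_0$, then \eqref{eq:thr} holds.
\end{theorem}

The first-stage $F$ statistic is centered near $1+\mu^2/K$. In those terms, the linear model asks that $F-1$ be large relative to $K^{-1/2}$. The probit MLE also needs it to be large relative to $K/n$.

Next we describe the slope estimator over the whole range \eqref{eq:thr}. Let
\[
c_\beta=\frac{(1-\beta_0\rho_0\sigma_0)\sqrt{1-\rho_0^2}}{\sigma_0\sqrt m\cos^2\varphi_0}.
\]

\begin{theorem}\label{thm:dist}
Suppose that Assumption~\ref{ass} and \eqref{eq:thr} hold, $K/n\to0$ and $\beta_0\rho_0\sigma_0\ne1$. Then
\begin{equation}\label{eq:dist}
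\widehat\beta-\beta_0=\mathcal B(a_0)\frac{K^2}{n\lambda}+\frac{\sqrt{\mathcal W(a_0)(\lambda+K)}}{\lambda}\,\mathcal Z_n
+o_p\Big(\frac{K^2}{n\lambda}+\frac{\sqrt{\lambda+K}}{\lambda}\Big),
\end{equation}
where $\mathcal Z_n\dto\mathcal N(0,1)$. The functions $\mathcal B$ and $\mathcal W>0$, given in \eqref{eq:BW}, are continuous on $[0,\infty)$ and analytic on $(0,\infty)$, and
\[
\mathcal B(0)=c_\beta\,v\sin^3\varphi_0\cos\varphi_0,\qquad \mathcal W(0)=c_\beta^2 .
\]
In particular, if $\rho_0\ne0$ and $v>0$, then $\mathcal B(0)\ne0$ and the zeros of $\mathcal B$ are isolated.
\end{theorem}

For $a>0$, $\mathcal W(a)/a^2$ is the asymptotic variance of the infeasible MLE that uses the single instrument $Z_i'\Pi_0$ when $a_0=a$. Many instruments inflate the variance by the factor $1+K/\lambda$, which has the same form as for linear LIML \citep{Bekker,HHN}. The bias has no linear counterpart.

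\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds and $\beta_0\rho_0\sigma_0\ne1$.
\begin{enumerate}[(i)]
\item Let $K/n\to0$ and \eqref{eq:thr} hold. If $K^2/n=o(\sqrt{\mu^2+K})$, then
\[
\lambda\{\mathcal W(a_0)(\lambda+K)\}^{-1/2}(\widehat\beta-\beta_0)\dto\mathcal N(0,1).
\]
If $a_0\to a$ with $\mathcal B(a)\ne0$, this rate condition is also necessary.
\item Let $a_0=a>0$ be fixed with $\mathcal B(a)\ne0$. For every sufficiently small $\bar\kappa>0$, $\widehat\beta$ is inconsistent along $K=\lfloor\bar\kappa n\rfloor$.
\end{enumerate}
\end{corollary}

Part (i) covers every strength with $\mu^2/\sqrt K\to\infty$ when $K=o(n^{2/3})$. With $\mu^2\asymp n$ it covers $K=o(n^{3/4})$, and the MLE then attains the infeasible variance. Part (ii) shows that the consistency result of \cite{Bekker} fails for the probit MLE even with strong instruments.

The following theorem describes the failure when $K^2/n$ is the binding term in \eqref{eq:thr}.

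\begin{theorem}\label{thm:break}
Suppose that Assumption~\ref{ass} holds, $v>0$, $K/n\to0$, $K/n^{2/3}\to\infty$ and
\[
\frac{vK^2}{2n\lambda}\to\tau\in(0,\infty].
\]
\begin{enumerate}[(i)]
\item If $\rho_0\ne0$ and $\tau<\infty$, there is $c>0$ such that $\mathbb P\{|\rho_0|+c<\sign(\rho_0)\widehat\rho<1-c\}\to1$.
\item If $\rho_0=0$ and $\tau<1$, then $\widehat\rho\pto0$. If $\rho_0=0$ and $\tau>1$, then $|\widehat\rho|\pto1$ and $2n\,LR/(vK^2)\pto1-1/\tau$.
\item If $\tau=\infty$, then $|\widehat\rho|\pto1$ and $|\widehat\beta|\pto1/\sigma_0$.
\end{enumerate}
\end{theorem}

The MLE thus errs in the direction opposite to the two-step estimator. In this regime, a large estimate of $|\rho|$ and a large $LR$ need not be evidence of endogeneity.

\subsection{The profile likelihood}\label{sec:profile}

The estimator $\widehat\theta$ is invariant to nonsingular linear transformations of $Z_i$. We may therefore take $Z_i=(f_i,z_i')'$ standard normal and $Z_i'\Pi_0=\sigma_0a_0\cos\varphi_0\,f_i$. The vector $z_i$ has dimension $k=K-1$ and is independent of $D_i=(y_i,Y_i,W_i,f_i)$. Write $\En$ for sample averages, and put
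\[
\kappa=k/n,\qquad \varepsilon=\kappa^2+\sqrt k/n .
\]
Let $\nu=(\delta,\vartheta,\zeta,\sigma^2)$ and $\omega=(\nu,a,\varphi)$. With $A_1=\sigma_0\cos\varphi$ and $A_2=m^{-1/2}\sin\varphi$, define
\[
\ell(\omega,g)=-\log\sigma-\frac{\{Y-W'\zeta-A_1(af+g)\}^2}{2\sigma^2}+\Lambda\big(s[\delta Y+W'\vartheta+A_2(af+g)]\big).
\]
Maximizing \eqref{eq:lik} is the same as maximizing
\[
L_n(\omega)=\sup_{\alpha\in\mathbb R^k}\En\,\ell(\omega,z'\alpha)
\]
over $a\in\mathbb R$, $|\varphi|\le\pi/2$ and $\nu$. The true value is $\omega_0=(\nu_0,a_0,\varphi_0)$. The angle $\varphi$ divides the instruments between the two equations, and
\begin{equation}\label{eq:angle}
\tan\varphi=\sqrt m\,(\sigma_0/\sigma)\,\rho/\sqrt{1-\rho^2}.
\end{equation}

The model is closed under Gaussian mixing over $g$. Indeed, $\ell(\omega,g)$ describes $Y=W'\zeta+A_1(af+g)+V$ and $y=1\{\delta Y+W'\vartheta+A_2(af+g)\ge\eta\}$, with $V\sim\mathcal N(0,\sigma^2)$ and $\eta\sim\mathcal N(0,1)$ independent. Let $g\sim\mathcal N(0,t)$ independently. Then $\bar V=V+A_1g$ has variance $\bar\sigma^2=\sigma^2+A_1^2t$, and $\eta-A_2g=-q\bar V+\varsigma\bar\eta$, where $\bar\eta$ is standard normal and independent of $\bar V$, $q=A_1A_2t/\bar\sigma^2$ and $\varsigma^2=1+A_2^2t\sigma^2/\bar\sigma^2$. Substituting gives
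\begin{equation}\label{eq:heat}
\int e^{\ell(\omega,g)}\,\mathcal N(0,t)(dg)=e^{\ell(H_t\omega,0)},\qquad
H_t\omega=\Big(\frac{\delta+q}{\varsigma},\frac{\vartheta-q\zeta}{\varsigma},\zeta,\bar\sigma^2,\bar ra,\bar\varphi\Big).
\end{equation}
Here $(\bar r,\bar\varphi)$ are the polar coordinates of $(\cos\varphi,\ \sigma^2\sin\varphi/(\varsigma\bar\sigma^2))$, chosen continuously in $t$ with $H_0\omega=\omega$. The map $H_t$ is smooth. If $\cos\varphi\ne0$, the structural equation does not involve $g$, so $H_t$ leaves $\beta$ and $\gamma$ unchanged.

Let $\ell_j$ be the $j$th derivative of $\ell(\omega,g)$ in $g$ at $g=0$. The following are functions of $\omega$, with expectations taken under the true distribution:
\begin{gather}
Q_n=\En\ell_0,\quad I=-\E\ell_2,\quad J=\E\ell_1^2,\quad U=\En[\ell_1z],\quad
\mathcal G_n=\frac{n\|U\|^2-k\,\En\ell_1^2}{2I\sqrt k},\nonumber\\
\Gamma=\frac{\E[\ell_1^2\ell_2]}{2I^2}+\frac{J\,\E[\ell_2^2+\ell_1\ell_3]}{2I^3}+\frac{J^2\,\E\ell_4}{8I^4}
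-\frac{\partial_t^2\,\E\ell(H_t\omega,0)|_{t=0}}{2I^2}.\label{eq:Gamma}
\end{gather}
Finally, let
\[
H(\omega)=H_{\kappa/I(\omega)}\omega,\qquad M_n=Q_n+\kappa^2\Gamma+(\sqrt k/n)\,\mathcal G_n .
\]

\begin{proposition}\label{prop:exp}
Suppose that Assumption~\ref{ass} holds and $K/n\to0$. On every compact box $\Omega$ of values of $\omega$,
\[
L_n(\omega)=\kappa/2+M_n(H(\omega))+o_p(\varepsilon),
\]
where both the remainder and its gradient are $o_p(\varepsilon)$ uniformly. Moreover, at any $\omega$ for which $\ell(\omega,0)$ is the true conditional log-likelihood,
\begin{equation}\label{eq:curv}
\Gamma(\omega)=\frac14+\frac{\Var(\ell_2)}{4I^2}.
\end{equation}
\end{proposition}

After a change of variables that does not affect $\beta$, the profile likelihood is the infeasible likelihood $Q_n$ plus a drift and a noise term. When $\lambda=O(\sqrt K+K^2/n)$, Lemma~\ref{lem:weak} reduces it further to
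\begin{equation}\label{eq:crit}
\mathbb L_n(\varphi)=-\frac\lambda2\sin^2(\varphi-\varphi_0)+\frac{vK^2}{4n}\sin^4\varphi+\frac{\sqrt K}2(\Delta_1\cos2\varphi+\Delta_2\sin2\varphi),
\end{equation}
with $(\Delta_1,\Delta_2)$ asymptotically standard normal. These three terms are the three quantities compared in \eqref{eq:thr}. The middle one is largest at $|\rho|=1$.

\subsection{Proportionally many instruments}

The preference for endogeneity in \eqref{eq:crit} is not confined to small values of $K/n$.

\begin{theorem}\label{thm:prop}
Suppose that Assumption~\ref{ass} holds with $\rho_0=0$, and that $K/n\to\bar\kappa\in(0,1)$. There is $c>0$, depending only on $\bar\kappa$, the fixed parameters and the distribution of $W_i$, with the following property. If $\limsup\mu^2/n<c$, then, with probability tending to one, the supremum of the log-likelihood exceeds its supremum over $|\rho|\le c$ by at least $cn$. On that event $LR\ge2cn$, and any maximizer has $|\widehat\rho|>c$.
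\end{theorem}

\subsection{Comparison with a linear probability estimator}

The term $K^2/n$ is a defect of the MLE, and the data themselves impose no such requirement. This follows from two classical tools: the bias correction of \cite{Nagar} and the observation of \cite{Brillinger} that Gaussian regressors identify index coefficients up to scale.

\begin{proposition}\label{prop:lin}
Suppose that Assumption~\ref{ass} holds, $\limsup K/n<1$ and $\mu^2/\sqrt K\to\infty$. Then $\theta_0$ is consistently estimated by an explicit function of the bias-corrected two-stage least squares slope in the linear probability model, the first-stage residual variance, and statistics that do not involve $Z_i$.
\end{proposition}

For example, let $K\asymp n^{4/5}$, $\mu^2\asymp n^{1/2}$ and $v>0$. The estimator built on the misspecified linear model is consistent, while the correctly specified MLE reports $|\widehat\rho|\pto1$.

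\section{Conclusion}\label{sec:con}

With Gaussian instruments, the probit MLE inherits the robustness of linear LIML to first order and loses it at second order. It needs no regularization over a wide range of $K$ and $\mu^2$. When $K^2/n$ overtakes the signal, it produces spurious endogeneity. The first-order cancellation uses the fact that Gaussian instruments give all observations nearly the same leverage. Unbalanced designs and several endogenous regressors are not covered by our results.

\appendix
\section{Proofs}\label{app:proofs}

The lemmas are in Appendix~\ref{app:lemmas}. Lemmas~\ref{lem:der}--\ref{lem:poly} yield Proposition~\ref{prop:exp}, which yields Lemmas~\ref{lem:loc} and~\ref{lem:weak}, which yield Theorems~\ref{thm:cons}--\ref{thm:break}. Every convergence claim can be checked along subsequences, so we assume that $a_0$ converges. The letter $C$ denotes a generic constant. Primes on $\ell$ denote derivatives in $g$, and a dot denotes the derivative in any one coordinate of $\omega$. A bound holds ``in $C^j$'' if it holds uniformly on $\Omega$ for all derivatives of order at most $j$. We put
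\[
N=1+|Y|+\|W\|+|f|,\quad T_n=\kappa^{-1/8},\quad b=\ell_2\,1\{N\le T_n\},\quad \psi(e)=e^2\min(1,|e|).
\]

The function $Q_n$ depends on $\omega$ only through $\xi(\omega)=(\nu,a\cos\varphi,a\sin\varphi)$. Write $Q_n=\mathcal Q_n(\xi)$ and $\xi_0=\xi(\omega_0)$. Then $\mathcal Q_n$ is the sum of two correctly specified log-likelihoods of fixed dimension: a normal regression on $(W,f)$ and a probit on $(Y,W,f)$. Let $S_n=\nabla\mathcal Q_n(\xi_0)$, and let $\mathcal I$ be the information matrix. It is nonsingular and continuous in $a_0\ge0$. The central limit theorem and the uniform law of large numbers give
\begin{equation}\label{eq:reg}
\sqrt n\,\mathcal I^{-1/2}S_n\dto\mathcal N(0,\mathbf I),\qquad
\nabla^2\mathcal Q_n(\xi)=-\mathcal I+o_p(1)\ \text{ whenever }\xi-\xi_0=o_p(1).
\end{equation}
At $a_0=0$ the last two scores are $fp_1$ and $fp_2$, where
\begin{equation}\label{eq:p}
p_1=(Y-W'\zeta_0)/\sigma_0,\qquad p_2=m^{-1/2}s\,\Lambda'\big(s[\delta_0Y+W'\vartheta_0]\big).
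\end{equation}
In that case $p_1$ and $p_2$ are uncorrelated with unit variance, and $f$ is independent of $(y,Y,W)$. Hence $\mathcal I=\mathrm{diag}(\mathcal I_\nu,1,1)$ at $a_0=0$. Lastly, $\widehat\omega$ is a maximizer of $L_n$ with $|\widehat\varphi|\le\pi/2$, and $\widetilde\omega=H(\widehat\omega)$, $\widetilde\xi=\xi(\widetilde\omega)$.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
\textbf{Step 1: one Newton step.} Let $X_i=z_i'U$, $x_i=X_i/I$ and $r=\En[z\ell'(x)]$. We use Taylor's formula, Lemma~\ref{lem:der}, Lemma~\ref{lem:poly}(a) with $p=\ell_1$, and the inequality
\begin{equation}\label{eq:cs}
\|\En[hz]\|^2\le\|\En[zz']\|\,\En h^2,
\end{equation}
valid for any $h_1,\dots,h_n$. They give, in $C^1$,
\begin{align*}
\En\ell(x)&=Q_n+\frac{\|U\|^2}I+\frac{\En[\ell_2X^2]}{2I^2}+\frac{\En[\ell_3X^3]}{6I^3}+\frac{\En[\ell_4X^4]}{24I^4}+O_p(\kappa^{5/2}),\\
r&=\frac{\En[\ell_2Xz]+IU}{I}+\frac{\En[\ell_3X^2z]}{2I^2}+O_p(\kappa^{3/2}).
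\end{align*}
Let $\Gamma_1$ be the sum of the first three terms of \eqref{eq:Gamma}. Since $\kappa^{5/2}+\kappa/\sqrt n=o(\varepsilon)$, parts (b)--(e) of Lemma~\ref{lem:poly} show that, in $C^1$,
\begin{equation}\label{eq:step1}
r=O_p(\kappa),\qquad \En\ell(x)+\frac{\|r\|^2}{2I}=Q_n+\frac{\|U\|^2}{2I}+\kappa^2\Gamma_1+o_p(\varepsilon).
\end{equation}

\textbf{Step 2: the remaining maximization.} Write $\alpha=U/I+d$, $e_i=z_i'd$ and $R=\ell(x+e)-\ell(x)-e\ell'(x)$. The objective is
\begin{equation}\label{eq:obj}
\En\ell(x)+r'd+\En R .
\end{equation}
Holding $d$ fixed,
\[
\dot R=\{\dot\ell(x+e)-\dot\ell(x)-e\dot\ell'(x)\}+\dot x\{\ell'(x+e)-\ell'(x)-e\ell''(x)\}.
\]
Let $\bar N=N+\kappa^{-1/2}\sup_\Omega(|x|+\|\nabla x\|)$. By Lemma~\ref{lem:poly}(a), it has bounded moments of all orders. We claim that, for every observation,
\begin{equation}\label{eq:env}
|R-be^2/2|+|\dot R-\dot be^2/2|+|\ell'(x+e)-\ell'(x)-be|^2\le C\,\Xi,
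\end{equation}
where $\Xi=T_n\psi(e)+\kappa^{1/4}e^2+\bar N1\{\bar N>T_n\}|e|$.

Suppose first that $\bar N\le T_n$, so that $b=\ell_2$ and $|x|+|\dot x|\le\kappa^{3/8}$. If $|e|\le1$, Taylor's formula and Lemma~\ref{lem:der} bound the left side by $CT_ne^2(\kappa^{3/8}+|e|)$. If $|e|>1$, the bounds on $\ell''$, $\dot\ell'$ and $\dot\ell_2$ in that lemma bound it by $CT_ne^2$. Both are at most $C\Xi$. Suppose next that $\bar N>T_n$. The same three bounds give $C\bar N|e|+CT_ne^2$. As $e^2\le\psi(e)+|e|$, this is again at most $C\Xi$, which proves \eqref{eq:env}.

Markov's inequality gives $\En[\bar N^21\{\bar N>T_n\}]=O_p(\kappa^{20})$. By Lemma~\ref{lem:unif} and the Cauchy--Schwarz inequality, uniformly over $\|d\|\le\kappa^{1/4}$,
\begin{equation}\label{eq:Xi}
\En\Xi\le O_p(\kappa^{1/8})\|d\|^2+O_p(\kappa^{10}).
\end{equation}
By \eqref{eq:cs}, \eqref{eq:env}, \eqref{eq:Xi} and Lemma~\ref{lem:unif}, the gradient of \eqref{eq:obj} in $d$ is
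\[
\En[z\ell'(x+e)]=r-I\,d+o_p(1)\|d\|+O_p(\kappa^5),
\]
uniformly over this ball and $\Omega$. With probability tending to one, the gradient points inward on the boundary of the ball for all $\omega\in\Omega$. The Hessian is negative definite, so there is then a unique maximizer $\widehat d$. It lies in the ball and is smooth in $\omega$. Setting the gradient to zero gives $\widehat d=r/I+o_p(\kappa)$ uniformly.

At $d=\widehat d$, the bounds \eqref{eq:env} and \eqref{eq:Xi} and Lemma~\ref{lem:unif} give
\[
\En R=-I\|\widehat d\|^2/2+o_p(\kappa^2),\qquad \En\dot R=-\dot I\|\widehat d\|^2/2+o_p(\kappa^2).
\]
Hence $L_n-\En\ell(x)=\|r\|^2/(2I)+o_p(\kappa^2)$. By the envelope theorem, the derivative of the left side is
\[
\dot r'\widehat d+\En\dot R=\dot r'r/I-\dot I\|r\|^2/(2I^2)+o_p(\kappa^2),
\]
and the main term is the derivative of $\|r\|^2/(2I)$. Together with \eqref{eq:step1}, this proves that, in $C^1$,
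\begin{equation}\label{eq:step2}
L_n=Q_n+\frac{\|U\|^2}{2I}+\kappa^2\Gamma_1+o_p(\varepsilon).
\end{equation}

\textbf{Step 3: the change of variables.} By the definition of $\mathcal G_n$, in $C^1$,
\[
\frac{\|U\|^2}{2I}=\frac\kappa2+\kappa\,\frac{J-I}{2I}+\frac{\sqrt k}n\mathcal G_n+O_p(\kappa/\sqrt n).
\]
Differentiating \eqref{eq:heat} at $t=0$ gives
\begin{equation}\label{eq:score}
\partial_t\ell(H_t\omega,0)|_{t=0}=(\ell_2+\ell_1^2)/2,
\end{equation}
whose mean is $(J-I)/2$. Expand $Q_n(H_t\omega)$ to second order in $t$, set $t=\kappa/I$, and replace the sample averages multiplying $t$ and $t^2$ by their means. In $C^1$,
\[
Q_n(H(\omega))=Q_n(\omega)+\kappa\,\frac{J-I}{2I}+\kappa^2(\Gamma_1-\Gamma)+O_p(\kappa^3+\kappa/\sqrt n).
\]
Now $H(\omega)-\omega=O(\kappa)$ in $C^1$, while $\Gamma=O(1)$ and $\mathcal G_n=O_p(1)$ in $C^2$, the latter by Lemma~\ref{lem:poly}(a). So $\Gamma$ and $\mathcal G_n$ may be evaluated at $H(\omega)$ at a cost $o_p(1)$ in $C^1$. Substitution in \eqref{eq:step2} proves the expansion.

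It remains to prove \eqref{eq:curv}. If $\ell(\omega,0)$ is the true log-likelihood, then $J=I$. The information equality for the family $H_t\omega$ and \eqref{eq:score} give $\partial_t^2\E\ell(H_t\omega,0)|_{t=0}=-\E(\ell_2+\ell_1^2)^2/4$. Therefore
\[
8I^2\Gamma=\E[\ell_4+4\ell_1\ell_3+3\ell_2^2+6\ell_1^2\ell_2+\ell_1^4]+2\E\ell_2^2 .
\]
The first expectation is the integral of the fourth derivative in $g$ of a density, so it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Condition \eqref{eq:thr} says that $\varepsilon=o(a_0^2)$. Lemma~\ref{lem:loc} then gives $\widetilde\xi-\xi_0=o_p(a_0)$, and hence
\begin{equation}\label{eq:cons}
\widetilde\nu\pto\nu_0,\qquad\widetilde a/a_0\pto1,\qquad\widetilde\varphi\pto\varphi_0 .
\end{equation}
Since $\widehat\omega-\widetilde\omega=O_p(\kappa)$ and $\theta$ is continuous in $(\nu,\varphi)$ at $(\nu_0,\varphi_0)$, we get $\widehat\theta\pto\theta_0$.

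Suppose now that \eqref{eq:thr} fails. Along a subsequence, $(\lambda,K^2/n,\sqrt K)/(n\varepsilon)\to(c_1,c_2,c_3)$ with $c_1<\infty$ and $c_2+c_3=1$. By Lemma~\ref{lem:weak}, $\mathbb L_n/(n\varepsilon)$ converges weakly, in the uniform norm, to a smooth periodic process $\mathbb L$ with
\[
\mathbb L'(\varphi_0)\sim\mathcal N(c_2v\sin^3\varphi_0\cos\varphi_0,\ c_3^2).
\]
If $\rho_0\ne0$ and $v>0$, this derivative is nonzero almost surely, so $\sup\mathbb L>\mathbb L(\varphi_0)$ almost surely. On the other hand, $\widehat\rho\pto\rho_0$ would imply $\widetilde\varphi\pto\varphi_0$, by \eqref{eq:angle} and $\widehat\sigma\pto\sigma_0$. Lemma~\ref{lem:weak}(ii) would then give $\sup\mathbb L_n-\mathbb L_n(\varphi_0)=o_p(n\varepsilon)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $\mathcal C$ be $a_0$ times the inverse Jacobian of $\omega\mapsto\xi$ at $\omega_0$:
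\[
\mathcal C=\begin{pmatrix}a_0\mathbf I&0&0\\0&a_0\cos\varphi_0&a_0\sin\varphi_0\\0&-\sin\varphi_0&\cos\varphi_0\end{pmatrix}.
\]
As $\widetilde\xi-\xi_0=o_p(a_0)$, the inverse Jacobian equals $(\mathcal C+o_p(1))/a_0$ on the segment from $\xi_0$ to $\widetilde\xi$. Put $\Upsilon=\kappa^2\nabla\Gamma(\omega_0)+(\sqrt k/n)\nabla\mathcal G_n(\omega_0)$, which is $O_p(\varepsilon)$. Lemma~\ref{lem:loc} gives $\nabla M_n(\widetilde\omega)=o_p(\varepsilon)$. By \eqref{eq:cons} and the $C^2$ bounds on $\Gamma$ and $\mathcal G_n$, this reads
\[
\nabla\mathcal Q_n(\widetilde\xi)=-\mathcal C'\Upsilon/a_0+o_p(\varepsilon/a_0).
\]
Then \eqref{eq:reg} gives $\widetilde\xi-\xi_0=\mathcal I^{-1}(S_n+\mathcal C'\Upsilon/a_0)+o_p(n^{-1/2}+\varepsilon/a_0)$.

Because $H$ preserves $\beta$, we have $\widehat\beta=\beta(\widetilde\omega)$. With all gradients evaluated at $\omega_0$, define
\begin{equation}\label{eq:BW}
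\mathcal B(a_0)=\nabla\beta'\,\mathcal C\mathcal I^{-1}\mathcal C'\,\nabla\Gamma,\qquad
\mathcal W(a_0)=\nabla\beta'\,\mathcal C\mathcal I^{-1}\mathcal C'\,\nabla\beta .
\end{equation}
The mean value theorem and $\lambda=na_0^2$ give, up to the remainder in \eqref{eq:dist},
\begin{equation}\label{eq:three}
\widehat\beta-\beta_0=\mathcal B(a_0)\frac{K^2}{n\lambda}
+\frac{\nabla\beta'\mathcal C\mathcal I^{-1}\sqrt nS_n}{\sqrt\lambda}
+\frac{\sqrt K}{\lambda}\nabla\beta'\mathcal C\mathcal I^{-1}\mathcal C'\nabla\mathcal G_n .
\end{equation}

The entries of $\mathcal I$ and $\nabla\Gamma(\omega_0)$ are rational functions, with nonvanishing denominators, of expectations $\E[f^jF(a_0f)]$. Here $F$ is continuous, has polynomial growth and does not depend on $a_0$. Such an expectation is continuous in $a_0\ge0$. It equals $a_0^{-j-1}\int x^jF(x)\Phi'(x/a_0)\,dx$ for $a_0>0$, which is analytic. So $\mathcal B$ and $\mathcal W$ are continuous on $[0,\infty)$ and analytic on $(0,\infty)$.

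At $a_0=0$, the only nonzero entry of $\mathcal C\mathcal I^{-1}\mathcal C'$ is a one in position $(\varphi,\varphi)$. Differentiating $\beta=\delta\sqrt{1-\rho^2}+\rho/\sigma$ and \eqref{eq:angle} at fixed $\nu=\nu_0$ gives
\[
\partial_\varphi\beta=\frac{1-\beta_0\rho_0\sigma_0}{\sigma_0(1-\rho_0^2)}\cdot\frac{(1-\rho_0^2)^{3/2}}{\sqrt m\cos^2\varphi_0}=c_\beta .
\]
With Lemma~\ref{lem:weak}(i), this yields the stated values of $\mathcal B(0)$ and $\mathcal W(0)>0$. For $a_0>0$, $\mathcal W(a_0)>0$ because $\mathcal C$ is nonsingular and $\partial_\delta\beta\ne0$.

Define $\mathcal Z_n$ as the sum of the last two terms of \eqref{eq:three}, divided by $\{\mathcal W(a_0)(\lambda+K)\}^{1/2}/\lambda$. By \eqref{eq:reg}, the middle term is asymptotically normal with variance $\mathcal W(a_0)/\lambda$. If $\lim a_0>0$, then $K=o(\lambda)$ and the last term is negligible. If $a_0\to0$, Lemma~\ref{lem:weak}(i) shows that the last term is
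\[
(\sqrt K/\lambda)\{c_\beta(\Delta_2\cos2\varphi_0-\Delta_1\sin2\varphi_0)+o_p(1)\}.
\]
The pair $(\Delta_1,\Delta_2)$ is asymptotically standard normal given $D_1,\dots,D_n$, hence asymptotically independent of $\sqrt nS_n$. In both cases $\mathcal Z_n\dto\mathcal N(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) follows by comparing the first two terms of \eqref{eq:dist}. For part (ii), recall that the distribution of $\widehat\beta$ depends on $(\Sigma,\Pi_0)$ only through $K$ and $\mu^2$. Suppose that $\widehat\beta$ is consistent along $K=\lfloor\kappa_jn\rfloor$ for each member of a sequence $\kappa_j\downarrow0$. Choose $n_j\uparrow\infty$ so that $\kappa_j^2\sqrt{n_j}\ge j$ and $\mathbb P(|\widehat\beta-\beta_0|\le\kappa_j^3)\ge1-1/j$ at $(n,K)=(n_j,\lfloor\kappa_jn_j\rfloor)$. Theorem~\ref{thm:dist} applies along this sequence and gives $(\widehat\beta-\beta_0)/\kappa_j^2\pto\mathcal B(a)/a^2\ne0$, a contradiction.
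\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
Here $\sqrt K=o(K^2/n)$ and $\lambda=O(K^2/n)$. Thus $4n\mathbb L_n/(vK^2)$ converges uniformly in probability to
\[
F(\varphi)=\sin^4\varphi-\tau^{-1}\sin^2(\varphi-\varphi_0).
\]
By Lemma~\ref{lem:weak}(ii), the distance from $\widehat\varphi$ to the set of maximizers of $F$ on $[-\pi/2,\pi/2]$ tends to zero in probability. Also $\widehat\nu\pto\nu_0$, so \eqref{eq:angle} converts statements on $\widehat\varphi$ into statements on $\widehat\rho$.

For (i), let $\varphi_0>0$; the other case is symmetric. For $0<\varphi<\pi/2$ we have $F(\varphi)-F(-\varphi)=\tau^{-1}\sin2\varphi\sin2\varphi_0>0$. Moreover, $F'>0$ on $[0,\varphi_0]$, $F'(\pi/2)<0$ and $F(-\pi/2)=F(\pi/2)$. The maximizers therefore form a compact subset of $(\varphi_0,\pi/2)$.

For (ii), $F$ is a strictly convex function of $\sin^2\varphi$, with $F(0)=0$ and $F(\pm\pi/2)=1-1/\tau$. This locates its maximizers, and the limit of $LR$ follows from Lemma~\ref{lem:weak}(ii).

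For (iii), $F=\sin^4\varphi$, so $|\widehat\rho|\pto1$. The formula for $\widehat\beta$ then gives $|\widehat\beta|\pto1/\sigma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Write $\E_0$ for expectations under $\Pi_0=0$. Let $\ell^0=\ell((\nu_0,0,0),0)$ be the corresponding log-likelihood of $(y,Y)$ given $W$, and put $\bar L=\E_0\ell^0-\frac12\log(1-\bar\kappa)$.

\textbf{Step 1: small values of $\rho$.} Under $\rho=0$, the likelihood separates into a least squares problem and a correctly specified probit of fixed dimension. The mean squared residual converges to $(1-\bar\kappa)\sigma_0^2$. So the restricted maximum of the average log-likelihood, say $L_n^0$, has a probability limit, and that limit tends to $\bar L$ as $\lim a_0\to0$.

Since $\Lambda\le0$ and $\Lambda''\ge-1$, we have $0\ge\Lambda(t+\Lambda'(t))\ge\Lambda(t)+\Lambda'(t)^2/2$. By concavity, for $0<\epsilon\le1/4$,
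\[
\Lambda(t+e)\le\Lambda(t)+\Lambda'(t)e\le(1-\epsilon)\Lambda(t)+e^2/(2\epsilon).
\]
Let $|\rho|\le\epsilon$ and $V(\zeta,\Pi)=Y-W'\zeta-Z'\Pi$. Apply the inequality with $e=-s\rho V(\zeta,\Pi)/(\sigma\sqrt{1-\rho^2})$, for which $e^2/(2\epsilon)\le\epsilon V(\zeta,\Pi)^2/\sigma^2$. The resulting bound again separates. The maximal average probit log-likelihood is at least $-\log2$, so the average log-likelihood over $|\rho|\le\epsilon$ is at most
\begin{equation}\label{eq:smallrho}
L_n^0-\tfrac12\log(1-2\epsilon)+\epsilon\log2 .
\end{equation}

\textbf{Step 2: an artificial instrument.} Let $\Pi_0=0$. For $c_1,c_2>0$ with $c_1^2+c_2^2<1$, and an independent standard normal $\eta$, put
\[
g=c_1V/\sigma_0+c_2u+(1-c_1^2-c_2^2)^{1/2}\eta,\qquad V^*=V-c_1\sigma_0g,\qquad u^*=u-\frac{c_2}{c_1\sigma_0}V .
\]
Then $g\sim\mathcal N(0,1)$. The pair $(u^*,V^*)$ is nondegenerate normal, has nonzero correlation and is independent of $(g,W)$. Moreover,
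\[
Y=W'\zeta_0+c_1\sigma_0g+V^*,\qquad
y=1\Big\{\beta_0Y+W'\gamma_0-\frac{c_2}{c_1\sigma_0}(Y-W'\zeta_0)\ge u^*\Big\}.
\]
After rescaling $u^*$, this is a model of the form \eqref{eq:model} with instrument $g$ and $0<|\rho|<1$. Let $\ell^*(g)$ be its log-likelihood. It is strongly concave in $g$, with a bounded second derivative.

The quantity $\mathfrak I=\E_0[\ell^*(g)-\ell^0]$ is the mutual information between $g$ and $(y,Y)$ given $W$. It is continuous in $c_1$. Given $W$, the pair $(y,Y)$ determines $V$ and is determined by $(u,V)$. Hence
\[
-\tfrac12\log(1-c_1^2)\le\mathfrak I\le-\tfrac12\log(1-c_1^2-c_2^2).
\]
Fix $c_2^2<\min(\bar\kappa,1-\bar\kappa)$. By the intermediate value theorem, some $c_1^2\in[\bar\kappa-c_2^2,\bar\kappa]$ gives $\mathfrak I=-\frac12\log(1-\bar\kappa)$. For this choice, $\E_0\ell^*(g)=\bar L$.

\textbf{Step 3: an entropy inequality.} The density of $g$ given $(y,Y,W)$ is $\Phi'(g)e^{\ell^*(g)-\ell^0}$. It is not normal, because $\rho\neq0$ in $\ell^*$ and $\Lambda$ is not quadratic. Let $\Psi$, which depends on $(y,Y,W)$, be the increasing map that transports $\mathcal N(0,1)$ to this distribution. It is smooth and not affine. Let $G\sim\mathcal N(0,1)$ be independent of the data and put $x=\Psi(G)$. Jointly with the data, $x$ has the distribution of $g$. The change of variables formula gives
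\[
\log\Psi'(G)=\log\Phi'(G)-\log\Phi'(x)-\{\ell^*(x)-\ell^0\},
\]
so $\E_0\log\Psi'(G)=-\mathfrak I$. By Gaussian integration by parts and the strict form of Jensen's inequality,
\[
\E_0[Gx]=\E_0\Psi'(G)>e^{-\mathfrak I}=\sqrt{1-\bar\kappa},\qquad \E_0x^2=1 .
\]
Adding a small positive multiple of $\ell^{*\prime}(x)$ to $x$ strictly increases $\E_0\ell^*(x)$. We do so, and then approximate the result in $L^2$. This gives a bounded continuous function $x=x(y,Y,W,G)$ and $c'>0$ such that, under $\Pi_0=0$,
\begin{equation}\label{eq:strict}
\E\ell^*(x)>\bar L+c',\qquad \E[Gx]>\{(1-\bar\kappa+c')\,\E x^2\}^{1/2}.
\end{equation}
By dominated convergence, \eqref{eq:strict} remains true under the actual distribution when $a_0$ is small enough.

\textbf{Step 4: the irrelevant instruments imitate $g$.} Condition on $D_1,\dots,D_n$, and consider the compact convex set
\[
\mathcal A=\Big\{\mathbf g\in\mathbb R^n:\ n^{-1}\sum_i\ell_i^*(g_i)\ge\bar L+c'\Big\}.
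\]
Let $\mathcal S$ be the column space of $(z_1,\dots,z_n)'$, a uniformly random subspace of dimension $k$. We show that $\mathcal S$ meets $\mathcal A$ with probability tending to one. This is trivial if $0\in\mathcal A$. Otherwise the cone $\mathcal K$ generated by $\mathcal A$ is closed and convex, and it suffices that $\mathcal S\cap\mathcal K\ne\{0\}$.

The statistical dimension $\delta(\mathcal K)$ is the expected squared norm of the projection onto $\mathcal K$ of $\mathbf G\sim\mathcal N(0,\mathbf I_n)$. Theorem~I of \cite{ALMT} states that, for $0<\epsilon<1$,
\[
\delta(\mathcal K)+k\ge n+\sqrt{8n\log(4/\epsilon)}\quad\Longrightarrow\quad\mathbb P(\mathcal S\cap\mathcal K\ne\{0\})\ge1-\epsilon .
\]
Let $\mathbf x$ have entries $x(y_i,Y_i,W_i,G_i)$. By \eqref{eq:strict} and the law of large numbers, with probability tending to one $\mathbf x\in\mathcal A$ and $\mathbf G'\mathbf x/\|\mathbf x\|\ge\{(1-\bar\kappa+c')n\}^{1/2}$. On that event, the projection of $\mathbf G$ onto $\mathcal K$ has at least this norm. Hence $\delta(\mathcal K)\ge(1-\bar\kappa+c'/2)n$ with probability tending to one, and the cited theorem applies.

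Any $\mathbf g\in\mathcal S$ satisfies $c_1\sigma_0g_i=Z_i'\Pi$ for some $\Pi$. The supremum of the average log-likelihood is therefore at least $\bar L+c'$ with probability tending to one. When $\epsilon$ and $\lim a_0$ are small, \eqref{eq:smallrho} is below $\bar L+c'/2$ with probability tending to one. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Let $R=Z'\Pi_0+V$, $\sigma_R^2=\Var(R)$ and $\varsigma^2=\Var(\beta_0R-u)>0$. Put
\[
t_1=\beta_0/\varsigma,\quad t_2=(\beta_0\sigma_R^2-\rho_0\sigma_0)/\varsigma,\quad t_3=(\beta_0\zeta_0+\gamma_0)/\varsigma,\quad t_4=\E\Phi'(W't_3).
\]
We have $y=1\{W't_3+(\beta_0R-u)/\varsigma\ge0\}$. So a probit of $y$ on $W$ estimates $t_3$, and hence $t_4>0$. A regression of $Y$ on $W$ estimates $\zeta_0$ and $\sigma_R^2$. Gaussian integration by parts gives $\E[Ry]=t_2t_4$ and $\E[fy]=t_1t_4\E[fY]$. The first identity yields an estimator of $t_2$.

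Let $M$ be the residual maker for $W$, let $P$ project onto the residualized instruments, and put $P^\circ=P-KM/(n-d_w)$. Write $P=P_f+P_z$, where $P_f$ projects onto $M\mathbf f$. Given $D_1,\dots,D_n$, $P_z$ is a uniformly random projection of rank $k$ within the range of $M-P_f$, which has dimension $n'=n-d_w-1$. Its quadratic forms in unit vectors are beta variables with mean $k/n'$ and variance $O(k/n^2)$. By polarization, for $\mathbf h\in\{\mathbf y,\mathbf Y\}$,
\begin{align*}
\mathbf Y'P^\circ\mathbf h&=(1-k/n')\,\mathbf Y'P_f\mathbf h+O_p(\sqrt K)\\
&=(1-k/n')\,n\,\E[fY]\,\E[fh]+O_p(\mu+\sqrt K).
\end{align*}
As $n(\E[fY])^2=\sigma_0^2\mu^2$, the bias-corrected slope $\mathbf Y'P^\circ\mathbf y/\mathbf Y'P^\circ\mathbf Y$ equals $t_1t_4+o_p(1)$. This yields an estimator of $t_1$.

Finally, $\Var(u)=1$ gives $\varsigma^{-2}=1-2t_1t_2+t_1^2\sigma_R^2$, and the first-stage residual variance, corrected for degrees of freedom, estimates $\sigma_0^2$. Substitute these estimators in $\beta_0=\varsigma t_1$, $\gamma_0=\varsigma t_3-\beta_0\zeta_0$ and $\rho_0=(\beta_0\sigma_R^2-\varsigma t_2)/\sigma_0$.
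\end{proof}

\section{Lemmas}\label{app:lemmas}

Throughout this appendix, Assumption~\ref{ass} holds, $K/n\to0$, and $\Omega$ is a compact box.

\begin{lemma}\label{lem:der}
On $\Omega$, every partial derivative of $\ell(\omega,g)$ is bounded by a polynomial in $N+|g|$. Moreover, $\ell''<0$, $|\ell''|+|\ell'''|\le C$, $|\dot\ell'|+|\dot\ell''|+|\dot\ell'''|\le C(N+|g|)$ and $I\ge1/C$.
\end{lemma}
\begin{proof}
Up to a constant, $\Lambda(t)+t^2/2=\log\int_0^\infty e^{tx-x^2/2}dx$. So $1+\Lambda''$ and $\Lambda^{(j)}$, $j\ge3$, are cumulants of a truncated normal distribution. That distribution is log-concave with variance in $(0,1)$, so its central moments are bounded uniformly in $t$. Hence $-1<\Lambda''<0$, each higher derivative is bounded, and $|\Lambda'(t)|\le C(1+|t|)$. The first-stage residual and the probit index are affine in $g$. Their slopes are bounded and their intercepts are $O(N)$, and the same holds for their derivatives in $\omega$. The derivative bounds follow from the chain rule. Finally, $-\ell''=A_1^2/\sigma^2-A_2^2\Lambda''>0$. At $g=0$ this is bounded below on $\{N\le C\}$, an event of probability at least $1/2$ for large $C$.
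\end{proof}

\begin{lemma}\label{lem:unif}
In operator norm, $\|\En[zz']\|=O_p(1)$. Moreover,
\[
\sup_\Omega\|\En[bzz']+I\,\mathbf I_k\|+\sup_\Omega\|\En[\dot bzz']+\dot I\,\mathbf I_k\|
+\sup_{0<\|d\|\le\kappa^{1/4}}\frac{\En\psi(z'd)}{\|d\|^2}=O_p(\kappa^{1/4}).
\]
\end{lemma}
\begin{proof}
The first claim is the standard bound on the norm of a Gaussian matrix. For a unit vector $\iota\in\mathbb R^k$, let $F(\omega,\iota)$ be any one of
\[
b\,(z'\iota)^2,\qquad T_n^{-1}\dot b\,(z'\iota)^2,\qquad (z'\iota)^2\min(1,\kappa^{1/4}|z'\iota|).
\]
Each is bounded in absolute value by $C(z'\iota)^2$. Bernstein's inequality gives
\[
\mathbb P(|\En F-\E F|>\kappa^{2/5})\le2\exp(-k\kappa^{-1/5}/C).
\]
By Lemma~\ref{lem:der} and the Cauchy--Schwarz inequality, $\En F$ and $\E F$ are Lipschitz in $(\omega,\iota)$ with constant at most $CT_n^C(1+\|\En[zz']\|)$. Take a net whose mesh is a sufficiently high fixed power of $\kappa$. It has at most $\exp\{Ck\log(1/\kappa)\}$ points, so a union bound gives $\sup|\En F-\E F|=O_p(\kappa^{2/5})$.

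The first two terms are now bounded as claimed, because $T_n\kappa^{2/5}\le\kappa^{1/4}$ and because $\E b+I$ and $\E\dot b+\dot I$ vanish faster than any power of $\kappa$. For the third term, $\psi(z'd)/\|d\|^2$ is at most the third choice of $F$ at $\iota=d/\|d\|$, whose mean is $O(\kappa^{1/4})$.
\end{proof}

In the next lemma, $A\lesssim c_n$ means that $\E\|A\|^j\le C_jc_n^j$ for every $j$. By H\"older's inequality, such bounds may be multiplied.

\begin{lemma}\label{lem:poly}
Let $p$ and $h$ be functions of $D$ with $p,h\lesssim1$. Put $U=\En[pz]$, $X_i=z_i'U$ and $\bar\varepsilon=\kappa^{5/2}+\kappa/\sqrt n$. Then:
\begin{enumerate}[(a)]
\item $U\lesssim\sqrt\kappa$, $X_i\lesssim\sqrt\kappa$ and $\|U\|^2-\kappa\En p^2\lesssim\sqrt k/n$;
\item $\En[hX^2]-\E[h]\|U\|^2-\kappa^2\E[hp^2]\lesssim\bar\varepsilon$;
\item $\En[hX^3]-3\kappa^2\E[p^2]\E[hp]\lesssim\bar\varepsilon$ and $\En[hX^4]-3\kappa^2(\E p^2)^2\E[h]\lesssim\bar\varepsilon$;
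\item $\En[hXz]-\E[h]U\lesssim\kappa$ and $\|\En[hXz]-\E[h]U\|^2-\kappa^2\E[p^2]\E[h^2]\lesssim\bar\varepsilon$;
\item $\En[hX^2z]\lesssim\kappa^{3/2}$.
\end{enumerate}
If $p$ and $h$ are smooth in $\omega\in\Omega$, with all derivatives bounded by polynomials in $N$, the same bounds hold for the $C^2$ norms of the left sides.
\end{lemma}
\begin{proof}
We use repeatedly that $n^{-1/2}\le\sqrt\kappa$, and that a centered average of independent variables with bounded moments is $\lesssim n^{-1/2}$.

Let $\mathbf z$ be the $n\times k$ matrix with rows $z_i'$. Let $\bar{\mathbf p}$ be the unit vector in the direction of $(p_1,\dots,p_n)'$, chosen arbitrarily if that vector is zero. Given $D_1,\dots,D_n$, the vector $\mathbf z'\bar{\mathbf p}$ is standard normal. Write it as $\sqrt n\,\varpi\iota$ with $\|\iota\|=1$ and $\varpi>0$. Then $n\varpi^2\sim\chi^2_k$ and $U=\varpi(\En p^2)^{1/2}\iota$. The matrix $(\mathbf I_n-\bar{\mathbf p}\bar{\mathbf p}')\mathbf z$ is independent of $(\varpi,\iota)$. After adjoining one independent normal variable, we can write
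\[
\mathbf z\iota=\mathbf G+\sqrt n\,\varpi_1\bar{\mathbf p},\qquad\varpi_1=\varpi-\bar{\mathbf p}'\mathbf G/\sqrt n,
\]
where $\mathbf G\sim\mathcal N(0,\mathbf I_n)$ is independent of $(D_1,\dots,D_n,\varpi,\iota)$. With $t=\varpi\varpi_1$, it follows that
\begin{equation}\label{eq:rep}
X_i=\|U\|G_i+tp_i,\qquad\varpi_1\lesssim\sqrt\kappa,\qquad
|\varpi^2-\kappa|+|t-\kappa|+\big|\|U\|^2-\kappa\E p^2\big|\lesssim\sqrt{\kappa/n}.
\end{equation}
This proves (a). Expanding the powers of $X_i$ gives
\begin{align*}
\En[hX^2]&=\|U\|^2\En[hG^2]+2t\|U\|\En[hpG]+t^2\En[hp^2],\\
\En[hX^3]&=\|U\|^3\En[hG^3]+3t\|U\|^2\En[hpG^2]+R_3,\\
\En[hX^4]&=\|U\|^4\En[hG^4]+R_4,
\end{align*}
with $R_3,R_4\lesssim\kappa^{5/2}$. Replace each average on the right by its mean and apply \eqref{eq:rep}, keeping $\|U\|^2$ as it is in the first line. This proves (b) and (c).

For (d) and (e), let $F_i$ be $h_iX_i$ or $h_iX_i^2$, and put $c_F=\bar{\mathbf p}'\mathbf F/\sqrt n$, so that $c_F^2\le\En F^2$. Given $(D_1,\dots,D_n,\varpi,\iota,\mathbf G)$, the vector $\mathbf F$ is fixed, while the block of $\mathbf z$ orthogonal to both $\bar{\mathbf p}$ and $\iota$ is still standard Gaussian. Therefore
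\begin{equation}\label{eq:split}
\iota'\En[Fz]=\En[FG]+\varpi_1c_F,\qquad
\|(\mathbf I_k-\iota\iota')\En[Fz]\|^2=(\En F^2-c_F^2)\,\chi^2_{k-1}/n .
\end{equation}
For $F=hX^2$, we have $\En F^2\lesssim\kappa^2$ and $\En[FG]-\|U\|^2\En[hG^3]\lesssim\kappa^{3/2}$. Since $\En[hG^3]\lesssim n^{-1/2}$, this proves (e).

For $F=hX$, we have $|c_F|\le\varpi|\En[hpG]|+|t|(\En[h^2p^2])^{1/2}\lesssim\kappa$. The component of $\En[Fz]-\E[h]U$ along $\iota$ is
\[
\|U\|(\En[hG^2]-\E h)+t\,\En[hpG]+\varpi_1c_F\lesssim\sqrt{\kappa/n}+\kappa^{3/2}.
\]
By (b), applied to $h^2$, and \eqref{eq:rep}, we have $\En F^2-\kappa\E[p^2]\E[h^2]\lesssim\sqrt{\kappa/n}+\kappa^2$. Also $\chi^2_{k-1}/n-\kappa\lesssim\sqrt{\kappa/n}$. Hence \eqref{eq:split} gives
\[
\|\En[hXz]-\E[h]U\|^2-\kappa^2\E[p^2]\E[h^2]\lesssim\kappa^3+\kappa^{3/2}/\sqrt n .
\]
The right side is both $O(\kappa^2)$ and $O(\bar\varepsilon)$, which proves (d).

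It remains to treat dependence on $\omega$. Each left side in (a)--(e) is a polynomial map $\mathcal P(p,h)$ of degree at most five, with values in $\mathbb R$ or $\mathbb R^k$. The constants above depend only on moment bounds for $p$ and $h$. A derivative of order $j$ of $\mathcal P(p(\omega),h(\omega))$ at a given point is unchanged when $p$ and $h$ are replaced by their Taylor polynomials of order $j$ at that point. The result is a polynomial of degree at most $5j$ in the increment of $\omega$. Its coefficients are fixed linear combinations of its values at finitely many increments, and the bound already proved applies to each value. So every derivative satisfies the same bound at each $\omega$, with uniform constants. Finally, the supremum of a smooth function over a box is at most a constant times the sum of the integrals of the norms of finitely many of its derivatives, including that of order zero. This follows from the fundamental theorem of calculus, with a constant that does not depend on the dimension of the range. Minkowski's inequality completes the proof.
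\end{proof}

\begin{lemma}\label{lem:loc}
With probability tending to one, $L_n$ attains its supremum. Every maximizer satisfies $\widehat\omega-\widetilde\omega=O_p(\kappa)$ and
\[
\widetilde\xi-\xi_0=O_p(\sqrt\varepsilon),\qquad\nabla M_n(\widetilde\omega)=o_p(\varepsilon),\qquad M_n(\widetilde\omega)\ge\sup_\Omega M_n-o_p(\varepsilon).
\]
If $\rho_0=0$, the same statements hold within the submodel $\varphi=0$.
\end{lemma}
\begin{proof}
Let $\mathcal Q_n^*(\xi)$ be the supremum of the average log-likelihood when the coefficients on $z$ in the two equations are chosen separately. Then $Q_n(\omega)\le L_n(\omega)\le\mathcal Q_n^*(\xi(\omega))$. The difference $\mathcal Q_n^*-\mathcal Q_n$ is the sum of a value of $L_n-Q_n$ at $\varphi=0$ and a value of $L_n-Q_n$ at $\varphi=\pi/2$. By \eqref{eq:step2}, it is $O_p(\kappa)$ on compact sets. So $\mathcal Q_n^*$ converges in probability, uniformly on compact sets, to the limit $\mathcal Q$ of $\mathcal Q_n$. That limit is uniquely maximized at $\xi_\infty=\lim\xi_0$.

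As a partial supremum of a jointly concave function, $\mathcal Q_n^*$ is concave in the coordinates
\[
(1/\sigma,\ \zeta/\sigma,\ a\cos\varphi/\sigma,\ \delta,\ \vartheta,\ a\sin\varphi).
\]
Take a small ball around $\xi_\infty$ in these coordinates. For some $c>0$, with probability tending to one, $\mathcal Q_n^*$ is below $\mathcal Q(\xi_\infty)-c$ on its boundary and above that level at its center. By concavity it is then below that level outside the ball. On the other hand, $L_n(\omega_0)\ge Q_n(\omega_0)\pto\mathcal Q(\xi_\infty)$. The maximization may thus be confined to a compact set on which $L_n$ is continuous. A maximizer exists, and $\xi(\widehat\omega)-\xi_0\pto0$.

Choose a box whose interior contains $\Omega$ and this compact set. The function $L_n$ is invariant under $(a,\varphi)\mapsto(-a,\varphi+\pi)$, so $\widehat\omega$ is an unconstrained maximizer and $\nabla L_n(\widehat\omega)=0$. The map $H$ differs from the identity by $O(\kappa)$ in $C^1$, so for large $n$ its image contains $\Omega$. Proposition~\ref{prop:exp} now gives the two statements on $M_n$.

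Taking $\Omega\ni\omega_0$, we obtain $\mathcal Q_n(\widetilde\xi)\ge\mathcal Q_n(\xi_0)-O_p(\varepsilon)$. By \eqref{eq:reg}, $\|\widetilde\xi-\xi_0\|^2=O_p(n^{-1}+\varepsilon)=O_p(\varepsilon)$. If $\rho_0=0$, the set $\{\varphi=0\}$ contains $\omega_0$ and is preserved by $H$, so the argument applies within it.
\end{proof}

\begin{lemma}\label{lem:weak}
Suppose that $a_0\to0$.
\begin{enumerate}[(i)]
\item Uniformly in $\varphi$, and together with the first derivative in $\varphi$,
\begin{align*}
\Gamma(\nu_0,0,\varphi)&=(1+v\sin^4\varphi)/4+o(1),\\
\mathcal G_n(\nu_0,0,\varphi)&=(\Delta_0+\Delta_1\cos2\varphi+\Delta_2\sin2\varphi)/2+o_p(1).
\end{align*}
Here $\Delta_0=O_p(1)$, and the distribution of $(\Delta_1,\Delta_2)$ given $D_1,\dots,D_n$ converges weakly to $\mathcal N(0,\mathbf I_2)$ in probability.
\item If $\lambda=O(n\varepsilon)$, then $\mathbb L_n(\widetilde\varphi)\ge\sup\mathbb L_n-o_p(n\varepsilon)$. If in addition $\rho_0=0$, then $LR=2\{\sup\mathbb L_n-\mathbb L_n(0)\}+o_p(n\varepsilon)$.
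\end{enumerate}
\end{lemma}
\begin{proof}
(i) By dominated convergence, $I$, $\Gamma$ and their derivatives converge uniformly on compact sets to their values under $\Pi_0=0$. Under that distribution, every point $(\nu_0,0,\varphi)$ gives the true likelihood, and $\ell_2=-\cos^2\varphi-(w/m)\sin^2\varphi$. So $I=1$ and $\Var(\ell_2)=v\sin^4\varphi$. The first claim follows from \eqref{eq:curv}.

At the same points, $\ell_1=p_1\cos\varphi+p_2\sin\varphi$, with $p_1$ and $p_2$ as in \eqref{eq:p}. The $j$th coordinate of $\sqrt nU$ is therefore $B_{1j}\cos\varphi+B_{2j}\sin\varphi$. Given $D_1,\dots,D_n$, the pairs $(B_{1j},B_{2j})$ are independent centered normal vectors, whose common covariance converges in probability to $\mathbf I_2$. The square of this coordinate is
\[
\frac{B_{1j}^2+B_{2j}^2}2+\frac{B_{1j}^2-B_{2j}^2}2\cos2\varphi+B_{1j}B_{2j}\sin2\varphi .
\]
Let $\Delta_0,\Delta_1,\Delta_2$ be the sums over $j$ of the three coefficients, conditionally centered and divided by $\sqrt k$. In the limit, the last two coefficients are uncorrelated with unit variance. Lyapunov's theorem gives the second claim.

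(ii) Now $a_0=O(\sqrt\varepsilon)$. Consider points with $\|\xi(\omega)-\xi_0\|\le C\sqrt\varepsilon$, so that $(\nu,a)\to(\nu_0,0)$. At these points $S_n'(\xi-\xi_0)=O_p(\sqrt{\varepsilon/n})=o_p(\varepsilon)$, since $n\varepsilon\ge\sqrt k\to\infty$. By \eqref{eq:reg}, the limiting form of $\mathcal I$ and part (i), uniformly over these points,
\[
nM_n(\omega)=c_n-\frac n2(\nu-\nu_0)'\mathcal I_\nu(\nu-\nu_0)-\frac n2\{a-a_0\cos(\varphi-\varphi_0)\}^2+\mathbb L_n(\varphi)+o_p(n\varepsilon),
\]
where $c_n$ does not depend on $\omega$. By Lemma~\ref{lem:loc}, this expansion applies at $\widetilde\omega$. It also applies at $(\nu_0,a_0\cos(\varphi-\varphi_0),\varphi)$ for every $\varphi$. Hence
\[
c_n+\sup\mathbb L_n-o_p(n\varepsilon)\le nM_n(\widetilde\omega)\le c_n+\mathbb L_n(\widetilde\varphi)+o_p(n\varepsilon),
\]
which proves the first claim. When $\rho_0=0$, the same argument within $\varphi=0$ gives the value $c_n+\mathbb L_n(0)+o_p(n\varepsilon)$. The formula for $LR$ then follows from Proposition~\ref{prop:exp}.
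\end{proof}

\begin{thebibliography}{99}
\bibitem[Amelunxen et~al.(2014)]{ALMT} Amelunxen, D., M. Lotz, M.~B. McCoy and J.~A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3, 224--294.
\bibitem[Andrews and Cheng(2014)]{AC} Andrews, D.~W.~K. and X. Cheng (2014). GMM estimation and uniform subvector inference with possible identification failure. \emph{Econometric Theory} 30, 287--333.
\bibitem[Bekker(1994)]{Bekker} Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.
\bibitem[Bolthausen(2014)]{Bolthausen} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325, 333--366.
\bibitem[Bonhomme et~al.(2026)]{BJW} Bonhomme, S., K. Jochmans and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
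\bibitem[Brillinger(1982)]{Brillinger} Brillinger, D.~R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.
\bibitem[Cattaneo et~al.(2019)]{CJM} Cattaneo, M.~D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
\bibitem[Chao and Swanson(2005)]{CS} Chao, J.~C. and N.~R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.
\bibitem[Chesher(1984)]{Chesher} Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52, 865--872.
\bibitem[Dufour and Wilde(2018)]{DW} Dufour, J.-M. and J. Wilde (2018). Weak identification in probit models with endogenous covariates. \emph{AStA Advances in Statistical Analysis} 102, 611--631.
\bibitem[Frazier et~al.(2021)]{Frazier} Frazier, D.~T., E. Renault, L. Zhang and X. Zhao (2021). Weak identification in discrete choice models. arXiv:2011.06753.
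\bibitem[Hahn and Hausman(2021)]{HH} Hahn, J. and J. Hausman (2021). Problems with the control variable approach in achieving unbiased estimates in nonlinear models in the presence of many instruments. \emph{Journal of Quantitative Economics} 19, 39--58.
\bibitem[Hansen et~al.(2008)]{HHN} Hansen, C., J. Hausman and W. Newey (2008). Estimation with many instrumental variables. \emph{Journal of Business \& Economic Statistics} 26, 398--422.
\bibitem[He et~al.(2021)]{He} He, Y., B. Meng, Z. Zeng and G. Xu (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108, 741--748.
\bibitem[Koles\'ar(2018)]{Kolesar} Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics} 204, 86--100.
\bibitem[Lawley(1956)]{Lawley} Lawley, D.~N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika} 43, 295--303.
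\bibitem[Mikusheva and Sun(2022)]{MS} Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.
\bibitem[Moreira(2009)]{Moreira} Moreira, M.~J. (2009). A maximum likelihood method for the incidental parameter problem. \emph{Annals of Statistics} 37, 3660--3696.
\bibitem[Nagar(1959)]{Nagar} Nagar, A.~L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \emph{Econometrica} 27, 575--595.
\bibitem[Newey and Windmeijer(2009)]{NW} Newey, W.~K. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77, 687--719.
\bibitem[Portnoy(1988)]{Portnoy} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics} 16, 356--366.
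\bibitem[Rivers and Vuong(1988)]{RV} Rivers, D. and Q.~H. Vuong (1988). Limited information estimators and exogeneity tests for simultaneous probit models. \emph{Journal of Econometrics} 39, 347--366.
\bibitem[Sampford(1953)]{Sampford} Sampford, M.~R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics} 24, 130--132.
\bibitem[Seong(2022)]{Seong} Seong, D. (2022). Binary response model with many weak instruments. arXiv:2201.04811.
\bibitem[Sur et~al.(2019)]{SCC} Sur, P., Y. Chen and E.~J. Cand\`es (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probability Theory and Related Fields} 175, 487--558.
\bibitem[Talagrand(1996)]{Talagrand} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} 6, 587--600.
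\end{thebibliography}
\end{document}
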